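# A Short Proof of the Attainable Accuracy of Finite-Precision Conjugate Gradient Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fang, Chen, You, Wen and Zhu bounded the gap between the true and the computed residual of finite-precision conjugate gradient (FP-CG) detection. Their proof, like Greenbaum's on which it is modeled, estimates the steps and the computed residuals and closes with an induction over the earlier rounding errors. In this paper, we replace these estimates by one identity. First, we show that each rounded iteration satisfies an exact form of the conservation law $r+Ax=b$ with perturbed matrices. Then, taking norms once gives a bound with no neglected terms, which implies their theorem with smaller first-order constants. Finally, we give explicit conditions under which their inequality holds without higher-order terms, and show that the standard rounding model requires a limit on the iteration count for this.

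**Index Terms.** Attainable accuracy, conjugate gradient, finite-precision arithmetic, massive MIMO detection.

## I. Introduction

Linear detection in massive multiple-input multiple-output (MIMO) systems requires the solution of a Hermitian positive definite system, which the conjugate gradient (CG) method obtains without matrix inversion [2]. To lower the cost of an iteration, the authors in [1] proposed FP-CG detection, in which matrix-vector products and inner products use low precision. Their main result [1, Theorem 2] bounds the gap between the true and the recursively computed residual, and their rule for selecting precisions rests on it.

Existing analyses of this gap fall into two groups. The first bounds it by the largest iterate. Specifically, Greenbaum [3] wrote the gap as a sum of local errors and controlled them by an induction. The authors in [1] carried this argument over to complex data and several precisions. The authors in [4] gave a compact version for preconditioned CG, which quotes the estimate of the local errors from [3, Lemma 2.1].

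The second group leaves the norms of the computed residuals in the bound, as in the work on residual replacement [5] and adaptive precision [6]. The shortest such proof that we know is [7, Theorem 2.1]. It works to first order, and a further estimate of the residuals is needed to reach a bound of the first kind.

However, both groups start from local errors that depend on the step and on the computed residual, and a bound in terms of the iterates must remove these two quantities afterwards. In this paper, we cancel the step before taking any norm, and the computed residual is then absorbed into the gap exactly. Our contributions are as follows.

- **A proof from one identity.** We prove [1, Theorem 2] without estimating any step, residual or sum of local errors. The only outside result used is the textbook error bound for a real inner product.
- **Control of the higher-order terms.** The proof in [1] discards such terms. We keep them, give conditions under which the inequality of [1] holds exactly as printed, and show that some condition is necessary.

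Writing a rounded operation as an exact one with a perturbed matrix is Wilkinson's backward error analysis [8]. It was applied to CG and descent methods by Woźniakowski [9] and Bollen [10]. The form of the bound, and the estimate of the iterates by the condition number, go back to [3]. Our addition is the identity (8) and its use, which we have not found in earlier work.

*Organization:* Section II sets out the algorithm and the arithmetic. Section III presents the theorem, Section IV treats the higher-order terms, and Section V concludes. Proofs are in the appendices.

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, $(\cdot)^{\mathsf H}$ is the conjugate transpose, and $\kappa(A)=\|A\|\|A^{-1}\|$. Absolute values of vectors are entrywise, and $fl(\cdot)$ denotes a computed result.

## II. System Model

Given a channel matrix $H$ and a received vector $y$, a linear detector solves $Ax=b$ with $b=H^{\mathsf H}y$ and $A=H^{\mathsf H}H+\sigma^2I$, where $\sigma=0$ for zero forcing. We use only that $A\in\mathbb C^{N\times N}$ is Hermitian positive definite and $b\ne0$.

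**Algorithm 1** (*FP-CG Detection* [1, Algorithm 2]). Set $x_0=0$ and $r_0=p_0=b$. For $k=1,2,\dots$, compute
$$
\begin{aligned}
\varpi_{k-1}&=Ap_{k-1}, &
\alpha_{k-1}&=\frac{r_{k-1}^{\mathsf H}r_{k-1}}{p_{k-1}^{\mathsf H}\varpi_{k-1}},\\
x_k&=x_{k-1}+\alpha_{k-1}p_{k-1}, &
r_k&=r_{k-1}-\alpha_{k-1}\varpi_{k-1},\\
\beta_k&=\frac{r_k^{\mathsf H}r_k}{r_{k-1}^{\mathsf H}r_{k-1}}, &
p_k&=r_k+\beta_kp_{k-1}.
\end{aligned}
$$
The product $Ap_{k-1}$ has unit roundoff $u_{\rm MV}$, the inner products have $u_{\rm IP}$, and all other operations have the working unit roundoff $u=u_{\rm W}$. From now on, these symbols denote the computed quantities.

**Definition 1** (*Arithmetic Model*). A real operation with unit roundoff $u_s$ returns the exact result times $1+\delta$, where $|\delta|\le u_s$. Complex operations are performed on real and imaginary parts in the usual way.

As in [1], conversions between formats are treated as exact, the algorithm does not break down, and $2Nu_{\rm MV}<1$. We also take $u\le2^{-6}$, which holds for every format considered in [1].

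In this model, for $v,z\in\mathbb R^n$, $nu_s<1$ and any order of summation, we have [8, Sec. 3.1]
$$
|fl(v^{\mathsf T}z)-v^{\mathsf T}z|\le\gamma_n^{(s)}|v|^{\mathsf T}|z|,\qquad
\gamma_n^{(s)}=\frac{nu_s}{1-nu_s}. \tag{1}
$$

The residual gap, its relative size, and the growth of the iterates are
$$
g_i=b-Ax_i-r_i,\qquad
G_i=\frac{\|g_i\|}{\|A\|\|x\|},\qquad
\Theta_i=\max_{k\le i}\frac{\|x_k\|}{\|x\|}.
$$

**Definition 2** (*Convergence Hypothesis*). Algorithm 1 is said to converge if, for every $k$,
$$
\|A^{1/2}(x-x_k)\|\le\|A^{1/2}(x-x_0)\|. \tag{2}
$$

This is the form in which [1, Appendix A] uses its convergence assumption. Here, as there, it is a hypothesis for the second half of the theorem only.

## III. Attainable Accuracy of FP-CG Detection

In this section, we first express each rounded operation as a matrix, and then state the bound on the gap.

### A. Rounded Operations as Matrices

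**Lemma 1** (*Complex-Valued Operations*). Let $\epsilon=\sqrt{2N}\,\gamma_{2N}^{(\rm MV)}$. For $\alpha\in\mathbb C$ and $v,z\in\mathbb C^N$, there are matrices $D$, $S$ and $\hat A$, depending on the operands, such that
$$
\begin{aligned}
fl(v\pm z)&=D(v\pm z), & \|D-I\|&\le u,\\
fl(\alpha v)&=\alpha Sv, & \|S-I\|&\le3u,\\
fl(Av)&=\hat Av, & \|\hat A-A\|&\le\epsilon\|A\|.
\end{aligned}
$$

*Proof:* See Appendix A. ∎

### B. Performance Analysis

**Theorem 1** (*Attainable Accuracy of Algorithm 1*). For every $i\ge0$,
$$
G_i\le i\,c_i\bigl[u+(16u+2\epsilon)\Theta_i\bigr],\qquad c_i=\frac{(1+u)^i}{1-8u}. \tag{3}
$$
In particular, up to terms of second order in the unit roundoffs,
$$
G_i\le(1+i)u+\Upsilon_i\Theta_i, \tag{4}
$$
where
$$
\Upsilon_i=\bigl((8\sqrt2+6)i+1\bigr)u+(2i+1)\,2\sqrt2\,N^{3/2}u_{\rm MV}.
$$
If Algorithm 1 converges, then $\Theta_i\le1+\sqrt{\kappa(A)}$, so that (4) gives
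$$
G_i\le(1+i)u+\Upsilon_i\bigl(1+\sqrt{\kappa(A)}\bigr). \tag{5}
$$
For fixed $i$ and $u\le u_{\rm MV}$, the right side of (5) is $\mathcal O\bigl(N^{3/2}u_{\rm MV}\sqrt{\kappa(A)}\bigr)$.

*Proof:* See Appendix B. ∎

Inequalities (4) and (5) are [1, Theorem 2], in the first-order sense in which it is derived there. Inequality (3) is stronger, since it neglects nothing and has smaller first-order coefficients.

**Remark 1** (*Comparison with Earlier Proofs*). In exact arithmetic, the step cancels when the update of $x_k$ is multiplied by $A$ and added to the update of $r_k$. The arguments in [1], [3], [4], [6], [7] keep the multiplier $A$ in finite precision, so errors proportional to $\|\alpha_{k-1}p_{k-1}\|$ and $\|r_{k-1}\|$ remain. In [1], the first is removed by solving an implicit inequality, and the second by an induction over all earlier errors. We multiply instead by a matrix $B\approx A$ that maps the rounded increment of $x$ to the rounded decrement of $r$. The cancellation is then exact, and neither estimate is needed.

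**Remark 2** (*Inner Products and Preconditioning*). The proof of (3) does not use how $\alpha_{k-1}$ and $p_{k-1}$ were obtained, a feature it shares with [3], [4]. Hence $u_{\rm IP}$ does not appear in it. For the same reason, (3) also holds for the block-Jacobi preconditioned detector of [1], in the original variables.

## IV. Impact of the Higher-Order Terms

In this section, we ask when (4) and (5) hold with no remainder. Nothing here is needed for Theorem 1.

**Corollary 1** (*Bounds without Remainder*). Suppose that $16i(i+8)u\le1$, and that either

- (a) $N\ge2$ and $Nu_{\rm MV}\le1/8$; or
- (b) the matrix-vector product is evaluated in a floating-point format with rounding to nearest, without underflow or overflow.

Then (4) holds exactly as written, and so does (5) if Algorithm 1 converges.

*Proof:* See Appendix C. ∎

With the fp64 working precision of [1], the condition on $i$ admits every $i\le10^7$. Condition (a) covers the simulation size $N=32$ of [1] in all its formats, including bfloat16. The next example shows that the limit on $i$ cannot be dropped within Definition 1.

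**Example 1** (*Necessity of a Limit on $i$*). Let $N=1$ and $A=b=1$. Take $\delta=-u$ in the division that gives $\alpha_0$. Take $\delta=u$ in the subtraction that gives each $r_k$ and in the addition that gives each $p_k$. Take $\delta=0$ elsewhere. Appendix D shows that (2) holds and $\Theta_i\le2$, whereas $G_i$ grows like $(1+u)^i$.

Thus the exponential factor in (3) is necessary in the model, and for unrestricted $i$, (4) and (5) can only be first-order statements. We do not claim that IEEE arithmetic produces this particular sequence of errors.

## V. Conclusions

We have derived the attainable accuracy of FP-CG detection from an exact one-step identity for the computed iterates and residuals. The argument needs no estimate of the steps or the residuals and discards no terms. It recovers the theorem of [1], and it gives explicit conditions under which that theorem needs no higher-order correction.

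## Appendix A: Proof of Lemma 1

If $\|f\|\le c\|v\|$, then $f=\Delta v$ with $\|\Delta\|\le c$: take $\Delta=fv^{\mathsf H}/\|v\|^2$, or $\Delta=0$ if $v=0$ (the construction of [11]). It therefore suffices to bound the norm of each error.

In $fl(v\pm z)$, every real and imaginary part is rounded once, so the error is at most $u\|v\pm z\|$.

Each of the $2N$ real and imaginary parts of $Av$ is an inner product of two vectors in $\mathbb R^{2N}$. One has the norm of a row of $A$, which is at most $\|A\|$, and the other has norm $\|v\|$. By (1) and the Cauchy–Schwarz inequality, each part has error at most $\gamma_{2N}^{(\rm MV)}\|A\|\|v\|$. The total error is at most $\epsilon\|A\|\|v\|$.

The same argument with $N=1$, applied to each entry of $\alpha v$, gives an error of at most $\sqrt2\gamma_2^{(\rm W)}\|\alpha v\|\le3u\|\alpha v\|$, since $u\le2^{-6}$. ∎

## Appendix B: Proof of Theorem 1

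Fix $1\le k\le i$ and let $s=\alpha_{k-1}p_{k-1}$. By Lemma 1, the two updates are
$$
x_k=D(x_{k-1}+Ss),\qquad r_k=E(r_{k-1}-T\hat As), \tag{6}
$$
where $D,E$ are within $u$ of $I$, and $S,T$ are within $3u$ of $I$. Put
$$
B=T\hat AS^{-1},\qquad C=EBD^{-1}.
$$
If $\|X-I\|\le c<1$, then both $X$ and $X^{-1}$ are within $c/(1-c)$ of $I$. Expanding the two products therefore gives $\|B-A\|\le\tau\|A\|$ and $\|C-A\|\le\tau\|A\|$, with
$$
\tau=\frac{1+\epsilon}{(1-u)^2(1-3u)^2}-1\le\frac{\epsilon+8u}{1-8u}. \tag{7}
$$

Multiply the first equation of (6) by $C$ and add the second. The step $s$ cancels, and we obtain
$$
\boxed{\,r_k+Cx_k=E\,(r_{k-1}+Bx_{k-1})\,}. \tag{8}
$$
Substituting $r_j=b-Ax_j-g_j$ for $j=k-1,k$ turns (8) into
$$
g_k=Eg_{k-1}+(I-E)b+(C-A)x_k-E(B-A)x_{k-1}.
$$
Since $\|b\|\le\|A\|\|x\|$, taking norms yields
$$
G_k\le(1+u)\,(G_{k-1}+u+2\tau\Theta_i).
$$
As $G_0=0$, we get $G_i\le i(1+u)^i(u+2\tau\Theta_i)$, and (3) follows from (7).

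For fixed $i$ and $N$, we have $c_i=1+\mathcal O(u)$ and $\epsilon=2\sqrt2N^{3/2}u_{\rm MV}+\mathcal O(u_{\rm MV}^2)$. Since $16<8\sqrt2+6$, (3) implies (4), with a remainder $\mathcal O\bigl((u+u_{\rm MV})^2\bigr)(1+\Theta_i)$.

Finally, under (2) and with $x_0=0$,
$$
\|x-x_k\|\le\|A^{-1/2}\|\,\|A^{1/2}x\|\le\sqrt{\kappa(A)}\,\|x\|.
$$
Hence $\Theta_i\le1+\sqrt{\kappa(A)}$, which gives (5). ∎

## Appendix C: Proof of Corollary 1

Appendix B proves (3) for any $\epsilon$ with which Lemma 1 holds. We first show that $\epsilon=2\sqrt2N^{3/2}u_{\rm MV}$ is admissible.

In case (a), let $a=\|A\|$. Positive definiteness gives $\|A-\frac a2I\|\le\frac a2$, so row $j$ of $A$ is $\frac a2$ times the $j$th unit row plus a row of norm at most $\frac a2$. By (1), the real part of $(Av)_j$ has error at most $\frac a2\gamma_{2N}^{(\rm MV)}(|\Re v_j|+\|v\|)$. The same holds for the imaginary part with $\Im v_j$. Thus Lemma 1 holds with the constant
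$$
\frac{1+\sqrt{2N}}2\,\gamma_{2N}^{(\rm MV)}\le\frac34\sqrt{2N}\cdot\frac43\cdot2Nu_{\rm MV}=2\sqrt2N^{3/2}u_{\rm MV}.
$$

In case (b), we use the result of Jeannerod and Rump [12]: for floating-point vectors and rounding to nearest, barring underflow and overflow, (1) holds with $nu_s$ in place of $\gamma_n^{(s)}$, for any order of evaluation. Appendix A then gives the same constant.

Next, for $i\ge1$,
$$
c_i\le\frac1{1-(i+8)u}\le\frac{16i}{16i-1},
$$
so $ic_i\le i+\frac1{15}$. Consequently,
$$
ic_i\le1+i,\qquad 16ic_i\le(8\sqrt2+6)i+1,\qquad 2ic_i\le2i+1.
$$
The right side of (3) is therefore at most that of (4), term by term, and (5) follows as before. The case $i=0$ is trivial. ∎

## Appendix D: Details of Example 1

Let $\omega=1+u$ and $t_k=p_k/r_k$. The first iteration gives $x_1=1-u$, $r_1=\omega u$ and $t_1=\omega(1+r_1)>1$. For $k\ge1$, Algorithm 1 becomes
$$
x_{k+1}=x_k+\frac{r_k}{t_k},\qquad
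r_{k+1}=\omega r_k\Bigl(1-\frac1{t_k}\Bigr),\qquad
t_{k+1}-1=u+\omega^2(t_k-1).
$$
Hence $t_k>1$ and $r_k>0$ for all $k\ge1$, and $t_k$ grows geometrically. The product $\prod_{k\ge1}(1-1/t_k)$ therefore has a positive limit, and so does $r_k/\omega^k$.

Moreover, $q_k=t_k/r_k$ satisfies $q_1>1/u$ and $q_{k+1}=\omega(q_k+1/r_{k+1})>\omega q_k$. Thus, for $k\ge1$,
$$
0<x_k\le1-u+u\sum_{j\ge0}\omega^{-j}=2.
$$
Since $x=1$, (2) holds and $\Theta_i\le2$, while $G_i\ge r_i-1$ grows like $\omega^i$. ∎

## References

[1] Y. Fang, L. Chen, C. You, D. Wen, and P. Zhu, "Finite-precision conjugate gradient method for massive MIMO detection," arXiv:2504.09820, 2025.

[2] B. Yin, M. Wu, J. R. Cavallaro, and C. Studer, "Conjugate gradient-based soft-output detection and precoding in massive MIMO systems," in *Proc. IEEE GLOBECOM*, 2014.

[3] A. Greenbaum, "Estimating the attainable accuracy of recursively computed residual methods," *SIAM J. Matrix Anal. Appl.*, vol. 18, no. 3, pp. 535–551, 1997.

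[4] T. Bake, E. Carson, and Y. Ma, "Forward and backward error bounds for a mixed precision preconditioned conjugate gradient algorithm," arXiv:2510.11379, 2025.

[5] H. A. van der Vorst and Q. Ye, "Residual replacement strategies for Krylov subspace iterative methods for the convergence of true residuals," *SIAM J. Sci. Comput.*, vol. 22, no. 3, pp. 835–852, 2000.

[6] Y. Guo, E. de Sturler, and T. Warburton, "An adaptive mixed-precision and dynamically scaled preconditioned conjugate gradient algorithm," arXiv:2505.04155, 2025.

[7] K. Aihara, A. Imakura, and K. Morikuni, "Cross-interactive residual smoothing for global and block Lanczos-type solvers for linear systems with multiple right-hand sides," arXiv:2106.00284, 2021.

[8] N. J. Higham, *Accuracy and Stability of Numerical Algorithms*, 2nd ed. Philadelphia, PA: SIAM, 2002.

[9] H. Woźniakowski, "Roundoff-error analysis of a new class of conjugate-gradient algorithms," *Linear Algebra Appl.*, vol. 29, pp. 507–529, 1980.

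[10] J. A. M. Bollen, "Numerical stability of descent methods for solving linear equations," *Numer. Math.*, vol. 43, pp. 361–377, 1984.

[11] J. L. Rigal and J. Gaches, "On the compatibility of a given solution with the data of a linear system," *J. ACM*, vol. 14, no. 3, pp. 543–548, 1967.

[12] C.-P. Jeannerod and S. M. Rump, "Improved error bounds for inner products in floating-point arithmetic," *SIAM J. Matrix Anal. Appl.*, vol. 34, no. 2, pp. 338–344, 2013.
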